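# Uniform-PAC Bounds for Linear Bandits with Pooled Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Most linear bandit algorithms remember only the Gram matrix and the reward-weighted sum of their actions, which are the sufficient statistics under Gaussian noise. We call such algorithms *pooled*. Known uniform-PAC algorithms instead split their data among many regressions. We show that whether this can be avoided depends on what the environment sees.

If the action sets may depend on past rewards, then no pooled algorithm is PAC, even in dimension two. Every one can be forced to take $\Omega(d^2\log T/\epsilon^2)$ actions that are $\epsilon$-suboptimal in $T$ rounds, and OFUL matches this up to a factor $\log(1/\epsilon)$. If the action sets are fixed in advance, or depend only on past actions, then a pooled algorithm is uniform-PAC with sample complexity $\tilde O(d^{2+a}/\epsilon^2)$, for any fixed $a>0$. The lower bound erases evidence from the sufficient statistics. The upper bound shows that small random shifts of the parameter remove the horizon from the confidence sets of ridge regression.

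## 1 Introduction

A bandit algorithm is uniform-PAC [5] if, with high probability, it has a bounded number of $\epsilon$-suboptimal rounds over an infinite run, for all $\epsilon$ at once. He, Zhou and Gu [7] gave the first such algorithm for contextual linear bandits, UPAC-OFUL, with sample complexity $\tilde O(d^2/\epsilon^2)$. They observed that OFUL [1] regresses on all past rounds, so its confidence radius grows without bound. Their remedy is to distribute the rounds among infinitely many levels, each with a finite data set. Later horizon-free results also split or filter the data [14, 15, 16].

This is statistically puzzling. Under Gaussian noise, the likelihood depends on the data only through $\sum_i x_ix_i^\top$ and $\sum_i r_ix_i$, so the partition appears to record nothing useful. The evidence that it is needed is a sketch, in Appendix A of [7], that one variant of OFUL fails. That sketch uses the growing radius. It says nothing about other bonuses, Thompson sampling or Bayesian methods. We therefore ask:

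*Can an algorithm be uniform-PAC if it keeps only the sufficient statistics?*

The answer has two sides.

- **Yes, if the environment does not see the rewards.** This includes the fixed action-set sequences of [7]. OFUL with a constant radius and one tiny random shift is PAC down to any prescribed accuracy (Theorem 4.1). A hierarchy of shifts gives a uniform-PAC algorithm with sample complexity $\tilde O(d^{2+a}/\epsilon^2)$ (Theorem 5.1). Every observation enters a single regression with weight one.
- **No, if the environment sees the rewards.** Every pooled algorithm can be forced to make $\Omega(d^2\log T/\epsilon^2)$ mistakes, even with unlimited randomness and computation and $\lfloor d/200\rfloor$ extra bits of memory (Theorem 6.1). UPAC-OFUL makes $\tilde O(d^2/\epsilon^2)$ mistakes in the same environments. Thus the factor $\log T$ in the mistake bound of OFUL is a cost of pooling, and no choice of bonus, prior or estimator removes it.

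**Notation.** We write $\|x\|$ for the Euclidean norm, $\|x\|_A=\sqrt{x^\top Ax}$, and $\preceq$ for the semidefinite order. The relation $u\lesssim v$ means $u\le Cv$ for an absolute constant $C$. The notation $\tilde O$ hides powers of $\log(d/(\epsilon\delta))$. For a sequence $z_1,z_2,\dots$, the average of its first $t$ terms is $\bar z_t$.

## 2 Related Work

### 2.1 Horizon-free guarantees

Dann et al. [5] introduced uniform-PAC for tabular MDPs. He et al. [7] treated linear bandits and linear MDPs, and Wu et al. [14] extended their partition to classes of bounded eluder dimension. Zhang et al. [15, 16] used data selection to obtain constant regret under a gap condition. LinUCB has constant regret without selection when the contexts satisfy a diversity condition [12], which we do not assume. From [7] we borrow the idea of maximizing the minimum of several optimistic estimates.

### 2.2 Least squares under adaptive designs

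Lai and Wei [9] made least squares inconsistent by tilting each covariate according to the running average of the noise. Our lower bound uses a signed version of their design. Lattimore [10] showed that the self-normalized bound of [1] cannot be improved in continuous time. Chandak et al. [4, Appendix C] used the symmetry of the noise to bias least squares without changing the law of the Gram matrix. These results concern estimation, and they do not separate the sufficient statistics from the full data. In our instances the full data reveal the best action, while the statistics do not.

Sternby [13] and Kumar [8] analyzed least squares for almost every parameter by drawing the parameter from a Gaussian prior. We use this Bayesian embedding with the algorithm's own randomness in the role of the parameter, which gives finite bounds for every instance. Adding noise to limit the effects of adaptivity is familiar from [6, 11]. Our random priorities are a form of min-wise hashing [3].

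## 3 Preliminaries

In round $k$ the agent sees a nonempty compact subset $\mathcal D_k$ of the unit ball of $\mathbb R^d$. It chooses $x_k\in\mathcal D_k$ and receives $r_k=\langle\mu^*,x_k\rangle+\eta_k$. Here $\|\mu^*\|\le1$, and the $\eta_k$ are i.i.d. $N(0,1)$, independent of all other sources of randomness. Let
$$\Delta_k=\max_{x\in\mathcal D_k}\langle\mu^*,x-x_k\rangle,\qquad N_\epsilon(T)=\sum_{k\le T}\mathbb 1\{\Delta_k>\epsilon\},\qquad N_\epsilon=N_\epsilon(\infty).$$
We call a round with $\Delta_k>\epsilon$ a mistake. An algorithm is $(\epsilon,\delta)$-PAC with sample complexity $f<\infty$ if $\mathbb P(N_\epsilon>f(\epsilon,\delta))\le\delta$ on every instance. It is uniform-PAC if $\mathbb P(\exists\epsilon>0:N_\epsilon>f(\epsilon,\delta))\le\delta$ on every instance. It suffices to consider $\epsilon\le1$.

**Definition 3.1.** An *adaptive* environment chooses $\mathcal D_k$ as a function of $\mu^*$, its own randomness, and the past actions and rewards. It is *reward-blind* if this function does not use the rewards.

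Theorem 4.1 of [7] is stated for fixed sequences. Its proof needs only that each action and its level are chosen before the reward, so it also covers adaptive environments.

Define
$$V_k=\sum_{i<k}x_ix_i^\top,\qquad \Sigma_k=I+V_k,\qquad b_k=\sum_{i<k}r_ix_i,\qquad S_k=\sum_{i<k}\eta_ix_i .$$

**Definition 3.2.** An algorithm is *pooled* if $x_k$ is a measurable function of $(k,\Sigma_k,b_k,\mathcal D_k)$ and a private random seed, which may be infinite. It is *pooled with $B$ extra bits* if it may also read a $B$-bit register, and rewrite it after each round as a function of these inputs and $r_k$.

The pooled class contains OFUL with any bonus computed from these inputs, and linear Thompson sampling [2] with any variance schedule. It also contains every rule that acts on the current posterior, for any prior and the Gaussian reward likelihood.

For a given $\delta\in(0,1)$ we use the abbreviations
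$$\Lambda(\epsilon)=\log\frac{3d}{\epsilon\delta},\qquad q_l=dl+\log\frac1\delta,\qquad M_k^l=\Sigma_k^{-1}+4^{-l}I .$$

## 4 Warm up: PAC Bounds from a Single Shift

**Why does a constant radius need help?** The usual confidence radius involves $\log\det\Sigma_k$. It therefore grows when one direction is sampled indefinitely, even after that direction is known far more accurately than we need. The growth guards against designs that react to tiny fluctuations in that direction and thereby bias the others.

**Hiding the fluctuations.** For a vector $\zeta$, let
$$w_k[\zeta]=\Sigma_k^{-1}(b_k+V_k\zeta).$$
This is the ridge estimate that the same actions and noise would give if the parameter were $\mu^*+\zeta$. If $\zeta$ is a secret vector of scale $2^{-L}$, then the actions cannot reveal estimation errors much below that scale.

> **Algorithm 1.** Input: a level $L$ and a radius $\beta_L$.
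> 1. Draw $\zeta^L\sim N(0,4^{-L}I)$ once.
> 2. In round $k$, play $x_k\in\arg\max_{x\in\mathcal D_k}\ \langle w_k[\zeta^L],x\rangle+\beta_L\|x\|_{M_k^L}$.

Here and below, ties are broken by a fixed measurable rule.

**Theorem 4.1.** There are absolute constants $C_0,C_1$ with the following property. Fix $\epsilon_0,\delta\in(0,1)$, and set $L=\lceil C_1\Lambda(\epsilon_0)\rceil$ and $\beta_L=C_0\sqrt{q_L}$. In every reward-blind environment, with probability at least $1-\delta$, Algorithm 1 satisfies
$$N_\epsilon\lesssim \frac{d^2\Lambda(\epsilon_0)^2}{\epsilon^2}\qquad\text{for all }\epsilon\in[\epsilon_0,1].$$

**Remark 4.2.** Beyond the memory of OFUL, Algorithm 1 stores one vector. Its shift never vanishes, however, so it need not converge to the optimal action.

## 5 Uniform-PAC Bounds for Reward-Blind Environments

**Intuition.** To reach every accuracy we add an optimistic estimate at each level $l>L$, all computed from the same $(\Sigma_k,b_k)$. A smaller isotropic shift would expose what $\zeta^L$ hides. We therefore give the level-$l$ shift a covariance proportional to $M_k^l$, so that it dominates the estimation error in every direction.

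Since $M_k^l$ changes, the shift must sometimes be redrawn. It must not be redrawn often, because many shifts could be averaged away. A pooled algorithm cannot remember when it last redrew. We solve this by rounding $M_k^l$ with a random map that takes few values along the run.

**Details.** For $l>L$, let $h_l=4^{-l}/(2d^2)$ and $W_l=\sqrt{d^2l^5q_l}$. Let $\mathcal N_l$ be the finite set of symmetric matrices $C$ with entries in $h_l\mathbb Z$ and $4^{-l}I\preceq C\preceq3I$.

> **Algorithm 2.** Input: a level $L$ and radii $(\beta_l)_{l\ge L}$.
> 1. Draw $\zeta^L\sim N(0,4^{-L}I)$. For each $l>L$ and $C\in\mathcal N_l$, draw a priority $u_{l,C}\sim\mathrm{Unif}(0,1)$ and a vector $g_{l,C}\sim N(0,I)$. These independent draws form the seed.
> 2. In round $k$, the active levels are $L\le l\le\max(L,k)$. Set $\zeta_k^L=\zeta^L$. For each active $l>L$, set
> $$C_k^l=\mathop{\arg\min}_{C\in\mathcal N_l,\ C\succeq M_k^l}\big(\lfloor\log\det C\rfloor+u_{l,C}\big),\qquad \zeta_k^l=W_l\,(C_k^l)^{1/2}g_{l,C_k^l}.$$
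> 3. Play $x_k\in\arg\max_{x\in\mathcal D_k}\min_{l\text{ active}}\ \big\{\langle w_k[\zeta_k^l],x\rangle+\beta_l\|x\|_{M_k^l}\big\}$.

**Theorem 5.1.** For suitable absolute constants $C_0,C_1$, choose $L$ and $\beta_L$ as in Theorem 4.1, and set $\beta_l=C_0W_l\sqrt{q_l}$ for $l>L$. In every reward-blind environment, with probability at least $1-\delta$, the pooled Algorithm 2 satisfies, for all $\epsilon\in(0,1]$,
$$N_\epsilon\lesssim\begin{cases}d^2\Lambda(\epsilon_0)^2/\epsilon^2,&\epsilon\ge\epsilon_0,\\[2pt] d^5\Lambda(\epsilon)^8/\epsilon^2,&\epsilon<\epsilon_0.\end{cases}$$
In particular, for $a\in(0,1]$, the choice $\epsilon_0=\exp(-d^{a/2})$ gives a uniform-PAC algorithm with sample complexity $O\big(d^{2+a}\Lambda(\epsilon)^{8+6/a}/\epsilon^2\big)$.

**Remark 5.2.** Up to logarithms and the factor $d^a$, this is the bound of UPAC-OFUL. So for fixed sequences and Gaussian noise, the partition can be dispensed with.

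**Computational complexity.** The sets $\mathcal N_l$ are exponentially large. Theorem 5.1 is a statement about the information in $(\Sigma_k,b_k)$, and we do not claim that Algorithm 2 is efficient.

## 6 Lower Bounds for Adaptive Environments

**Theorem 6.1.** There are absolute constants $c,C>0$ with the following property. For every $d\ge2$ and $\epsilon\in(0,1/100]$, there are an adaptive environment and a distribution of $\mu^*$ such that every pooled algorithm with $\lfloor d/200\rfloor$ extra bits satisfies
$$\mathbb P\Big(N_\epsilon(T)\ge \frac{c\,d^2\log T}{\epsilon^2}\Big)\ge\frac14\qquad\text{for all }T\ge(d/\epsilon)^C.$$
Moreover, for every such algorithm there is a fixed $\mu^*$ with $\mathbb P(N_\epsilon=\infty)\ge1/4$. Hence none is $(\epsilon,\delta)$-PAC for $\delta<1/4$.

**Remark 6.2.** The bound is tight up to a factor $\log(1/\epsilon)$, by the standard analysis of OFUL. Take regularization $\lambda=d\log(1+T)+2\log(1/\delta)$. By Lemma E.1, with probability at least $1-\delta$ the radius $2\sqrt\lambda$ is valid up to round $T$, so $\Delta_k\le4\sqrt\lambda\|x_k\|_{(\lambda I+V_k)^{-1}}$. Lemma E.2 then gives $N_\epsilon(T)\lesssim d\lambda\log(2/\epsilon)/\epsilon^2$.

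**Remark 6.3.** For $d=2$, the action sets in the construction have at most two elements, and every positive gap equals $6\epsilon$. Thus constant gap-dependent regret, as in [15], is also impossible for pooled algorithms in adaptive environments.

**Remark 6.4.** The theorem does not contradict sufficiency. The pair $(\Sigma_k,b_k)$ is sufficient for $\mu^*$ when the map from histories to action sets is fixed. Here that map is unknown too, and it varies with $\mu^*$.

## 7 Proof Outline

Steps 1 and 2 describe the upper bounds, and Step 3 the lower bound.

**Step 1: Treat the shift as the parameter.** Consider the fictitious rewards $y_k=\langle x_k,\phi\rangle+\eta_k$, where $\phi$ is a Gaussian component of $\zeta^L$. The actions of Algorithm 1 depend on $\phi$ and the noise only through these rewards. The run is therefore a correctly specified Bayesian regression with a very narrow prior. The Bayes factor of a wide prior against this narrow one is a martingale. Its two determinants have ratio at most $(1+4^L)^d$ at all times, which removes the horizon.

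**Step 2: Treat the other shifts as observations.** Each shift at a level $l>L$ acts as one more noisy observation of $\phi$. The random rounding uses few shifts, so their total precision is $O(l^{-4})\Sigma_k$. Their effect on the estimate is then summable over all levels.

**Step 3: Erase the evidence.** An environment that sees rewards also sees the noise. It forces actions in an irrelevant direction, tilted slightly toward a relevant one according to the past noise. The tilts have the same law for either sign of the relevant coordinate, but they bias its estimate against that sign. The environment asks for decisions only when this bias has just cancelled the evidence collected so far.

## 8 Conclusion and Future Work

The sufficient statistics support uniform-PAC learning at nearly the known rate when the environment is reward-blind. They support no PAC guarantee when it sees rewards. Our upper bounds use Gaussian noise, and we do not know whether they hold for all sub-Gaussian noise. We also leave open the removal of the factor $d^a$, an efficient version of Algorithm 2, and the same question for linear MDPs with horizon greater than one.

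## A Proof of Theorem 4.1

Let $\delta_l=2^{-l}\delta/4$, so that $\log(1/\delta_l)\lesssim q_l$. The constants in the confidence bounds below do not depend on $C_0$ or $C_1$. We choose $C_0\ge1$ first and $C_1\ge1$ afterwards. The lemmas of Appendices A–C are proved in Appendix D.

**Lemma A.1.** Let $l\ge1$, and let $\phi\sim N(0,I/(1+4^l))$ be independent of a $\sigma$-algebra $\mathcal G_0$. Let $y_j=\langle a_j,\phi\rangle+\xi_j$ and $\mathcal G_j=\sigma(\mathcal G_0,y_1,\dots,y_j)$. Suppose that $a_j$ is $\mathcal G_{j-1}$-measurable and that $\xi_j\sim N(0,1)$ given $(\mathcal G_{j-1},\phi)$. Put $A_j=I+\sum_{i\le j}a_ia_i^\top$. With probability at least $1-\delta_l$, for all $j$,
$$\Big\|A_j^{-1}\sum_{i\le j}a_i\xi_i\Big\|_{(A_j^{-1}+4^{-l}I)^{-1}}\lesssim\sqrt{q_l}.$$

The next lemma applies to both algorithms. For Algorithm 1, only level $L$ is active, and $\zeta_k^L=\zeta^L$.

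**Lemma A.2.** Suppose that, for all rounds $k$ and all active levels $l$,
$$1+\|\Sigma_k^{-1}S_k\|_{(M_k^l)^{-1}}+\|\zeta_k^l\|_{(M_k^l)^{-1}}\le\beta_l.\tag{1}$$
Let $\epsilon\in(0,1]$ and $l\ge\max(L,C_1\Lambda(\epsilon))$, with $C_1$ large enough. Then the number of rounds in which $l$ is active and $\Delta_k>\epsilon$ is $O(dl\beta_l^2/\epsilon^2)$.

**Proof of Theorem 4.1.** Enlarge the probability space and write $\zeta^L=\phi+\phi'$, where $\phi\sim N(0,I/(1+4^L))$ and $\phi'$ is an independent Gaussian vector. Let $\mathcal G_0$ be generated by $\phi'$ and the environment's randomness. Put $y_k=\langle x_k,\phi\rangle+\eta_k$. For every $\zeta$,
$$w_k[\zeta]=\Sigma_k^{-1}\Big(V_k\mu^*+\sum_{i<k}y_ix_i+V_k(\zeta-\phi)\Big).\tag{2}$$
The vector $\mu^*$ is a constant, and $\zeta^L-\phi=\phi'$. Since the environment is reward-blind, induction on $k$ shows that $\mathcal D_k$ and $x_k$ are functions of $\mathcal G_0$ and $y_1,\dots,y_{k-1}$.

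Lemma A.1 therefore applies with $a_k=x_k$. With probability at least $1-\delta_L$, it gives $\|\Sigma_k^{-1}S_k\|_{(M_k^L)^{-1}}\lesssim\sqrt{q_L}$ for all $k$. By Lemma E.3, with probability at least $1-\delta_L$ we also have $\|\zeta^L\|_{(M_k^L)^{-1}}\le2^L\|\zeta^L\|\lesssim\sqrt{q_L}$.

Hence (1) holds when $C_0$ is large. For $\epsilon\ge\epsilon_0$, Lemma A.2 gives $N_\epsilon\lesssim dLq_L/\epsilon^2\lesssim d^2\Lambda(\epsilon_0)^2/\epsilon^2$. ∎

## B Proof of Theorem 5.1

**Lemma B.1.** Let $l>L$. The matrix $C_k^l$ is well defined, and $M_k^l\preceq C_k^l\preceq e^2M_k^l$. There is a deterministic integer $n_l\lesssim d^2lq_l$ such that, with probability at least $1-\delta_l$, the sequence $(C_k^l)_k$ takes at most $n_l$ values.

**Proof of Theorem 5.1.** Let $\mathcal U_k^l$ be the set of matrices selected at level $l$ in rounds up to and including $k$. Define
$$F_k^l=\sum_{C\in\mathcal U_k^l}W_l^{-2}C^{-1},\qquad R_k^l=\sum_{C\in\mathcal U_k^l}W_l^{-1}C^{-1/2}g_{l,C}.$$
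Let $F_k=\sum_{l>L}F_k^l$ and $R_k=\sum_{l>L}R_k^l$, which are finite sums. Put
$$v_k=(\Sigma_k+F_k)^{-1}(S_k-R_k).$$

*An augmented regression.* Fix $l\ge L$. Write $\zeta^L=\phi+\phi'$ with independent Gaussian summands and $\phi\sim N(0,I/(1+4^l))$. Let $\mathcal G_0$ be generated by $\phi'$, all priorities and the environment's randomness. In round $k$, reveal the following in order.

1. For each pair $(j,C)$ such that level $j>L$ selects $C$ for the first time, reveal the $d$ coordinates of $W_j^{-1}C^{-1/2}\phi-g_{j,C}$.
2. Reveal $y_k=\langle x_k,\phi\rangle+\eta_k$.

The pairs in item 1 are determined by $k$, $\Sigma_k$ and the priorities. Their observations, together with the earlier ones, determine $\zeta_k^j-\phi$ for every active $j$. By (2) and induction, $x_k$ is then known before $y_k$ is revealed. Each noise variable is unused until its observation is revealed, so it is standard normal given $\phi$ and the past.

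Thus Lemma A.1 applies. After item 1 of round $k$, its matrix is $\Sigma_k+F_k$ and its noise sum is $S_k-R_k$. Since $(\Sigma_k+F_k)^{-1}+4^{-l}I\preceq M_k^l$, with probability at least $1-\delta_l$,
$$\|v_k\|_{(M_k^l)^{-1}}\lesssim\sqrt{q_l}\quad\text{for all }k.\tag{3}$$
This event does not involve the auxiliary decomposition of $\zeta^L$, so we may take a union bound over $l$.

*The size of the extra terms.* Let $l>L$ and $\kappa_l=n_l/W_l^2\lesssim l^{-4}$. The matrices $M_k^l$ decrease in $k$, so every $C\in\mathcal U_k^l$ satisfies $C\succeq M_k^l$. On the event of Lemma B.1,
$$F_k^l\preceq\kappa_l(M_k^l)^{-1},\qquad\text{and hence}\qquad F_k^l\preceq\kappa_l\Sigma_k,\quad F_k^l\preceq\kappa_l4^lI.\tag{4}$$
From $\Sigma_k^{-1}\preceq M_k^l$, (3) and (4),
$$\|F_k^lv_k\|_{\Sigma_k^{-1}}\le\|F_k^lv_k\|_{M_k^l}\le\kappa_l\|v_k\|_{(M_k^l)^{-1}}\lesssim l^{-4}\sqrt{q_l}.\tag{5}$$
Next apply Lemma E.1, with regularization $\kappa_l$, to the level-$l$ observations in item 1. By (4), $\kappa_lI+F_k^l\preceq2\kappa_l\Sigma_k$. Outside a further event of probability $\delta_l$, for all $k$,
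$$\|R_k^l\|_{\Sigma_k^{-1}}^2\le2\kappa_l\|R_k^l\|^2_{(\kappa_lI+F_k^l)^{-1}}\le2\kappa_l\Big(d\log(1+4^l)+2\log\frac1{\delta_l}\Big)\lesssim l^{-4}q_l.\tag{6}$$

*Back to the pooled estimate.* The definition of $v_k$ gives
$$\Sigma_k^{-1}S_k=v_k+\Sigma_k^{-1}(F_kv_k+R_k).$$
We have $(M_k^l)^{-1}\preceq\Sigma_k$ and $q_j\le jq_L$. So (3), (5) and (6) yield, for all $k$ and all $l\ge L$,
$$\|\Sigma_k^{-1}S_k\|_{(M_k^l)^{-1}}\lesssim\sqrt{q_l}+\sum_{j>L}j^{-2}\sqrt{q_j}\lesssim\sqrt{q_l}.\tag{7}$$

*The shifts.* For $l>L$, list the vectors $g_{l,C}$ in order of first use, and pad the list with independent copies. The listed vectors are i.i.d. $N(0,I)$. By Lemma E.3 and $\log n_l\lesssim q_l$, the first $n_l$ of them all have norm $O(\sqrt{q_l})$ with probability at least $1-\delta_l$. Lemma B.1 then gives $\|\zeta_k^l\|_{(M_k^l)^{-1}}\lesssim W_l\sqrt{q_l}$. The shift $\zeta^L$ is bounded as in Appendix A.

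We have excluded at most four events per level, of total probability at most $\sum_l4\delta_l\le\delta$. Outside them, (7) and the bounds on the shifts imply (1) for large $C_0$.

*Counting mistakes.* For $\epsilon\ge\epsilon_0$, apply Lemma A.2 at level $L$, as before. For $\epsilon<\epsilon_0$, apply it at level $l=\lceil C_1\Lambda(\epsilon)\rceil\ge L$, which is inactive for fewer than $l$ rounds. Since $\beta_l^2\lesssim d^2l^5q_l^2$ and $q_l\lesssim d\Lambda(\epsilon)$,
$$N_\epsilon\lesssim l+d^3l^6q_l^2/\epsilon^2\lesssim d^5\Lambda(\epsilon)^8/\epsilon^2.$$

Finally, take $\epsilon_0=\exp(-d^{a/2})$. Then $\Lambda(\epsilon_0)\lesssim d^{a/2}\Lambda(\epsilon)$ for all $\epsilon\le1$, and $d^3\le\Lambda(\epsilon)^{6/a}$ for $\epsilon<\epsilon_0$. This proves the last assertion. ∎

## C Proof of Theorem 6.1

**The parameter.** Let $p=\lfloor d/2\rfloor$, and fix orthonormal vectors $e_1,\dots,e_p,f_1,\dots,f_p$. Let $\mathcal F$ be the span of the $f_i$. Set
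$$\gamma=3\epsilon/\sqrt p,\qquad\alpha=1/(4\gamma),\qquad t_0=\lceil(d/\epsilon)^8\rceil.$$
Independently draw uniform signs $\sigma_i$ and uniform variables $\nu_i\in[-\frac1{4\sqrt p},\frac1{4\sqrt p}]$. Put
$$\theta=\gamma\sum_i\sigma_if_i,\qquad\mu^*=\theta+\sum_i2\nu_ie_i .$$
Then $\|\theta\|=3\epsilon$ and $\|\mu^*\|\le1$. The environment uses two kinds of rounds.

**Steering rounds.** Each index $i$ has its own sequence of steering rounds. We suppress $i$ when it is fixed. The $t$-th such round offers the single action $\frac12e_i+z_tf_i$. Write its noise as $\sigma\omega_t$, so that its reward is
$$\rho_t=\nu+\sigma(\gamma z_t+\omega_t).$$
The environment can compute $\omega_t$ from the reward and $\mu^*$. It sets $z_t=0$ for $t\le t_0$, and
$$z_{t+1}=\bar z_t+\alpha s_t/\sqrt t,\qquad s_t=\operatorname{sign}(\bar\omega_t),\qquad t\ge t_0.$$
The $\omega$'s are i.i.d. $N(0,1)$ and independent of $(\sigma,\nu)$. The tilts $z_t$ are functions of the $\omega$'s alone.

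Define $Q_t=-\sum_{j\le t}(z_j-\bar z_t)(\gamma z_j+\omega_j)$. Then $Q_{t_0}=0$ and
$$\sum_{j\le t}(z_j-\bar z_t)\rho_j=-\sigma Q_t.\tag{8}$$

**Lemma C.1.** Let $H_t=\sum_{j=t_0}^{t-1}1/(j+1)$.

(a) We always have $|z_t|\le1/2$. Also, $\mathbb E\sup_{t\ge t_0}|\gamma\bar z_t+\bar\omega_t|\le3t_0^{-1/2}$.

(b) $\mathbb E\sup_{t\ge t_0}|Q_{t+1}-Q_t|\le4\alpha t_0^{-1/4}$.

(c) If $H_t\ge1$, then $\mathbb P(Q_t<\alpha H_t/4)\le2\exp(-H_t/1024)$.

By (a), the steering actions lie in the unit ball. By (c), $\sup_tQ_t=\infty$ almost surely.

**Test blocks.** A test block has $p$ rounds. Each round offers all unit vectors of $\mathcal F$ that are orthogonal to the actions already chosen in the block. The agent therefore chooses an orthonormal basis of $\mathcal F$.

We may realize the noise of action $x$ in block $n$ as $\langle\xi_n,x\rangle$, where the $\xi_n$ are independent standard Gaussian vectors in $\mathcal F$. Indeed, successive projections of such a vector onto adaptively chosen orthonormal directions are i.i.d. $N(0,1)$. Whatever the agent does, block $n$ adds the projection onto $\mathcal F$ to $\Sigma$, and adds $Y_n=\theta+\xi_n$ to $b$.

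**The schedule.** For $n=0,1,2,\dots$, let
$$\tau_i(n)=\min\{t\ge t_0:Q_{i,t}\ge n\gamma\}.$$
The environment steers each index $i$ in turn, until that index has had $\tau_i(n)$ steering rounds in total. It then runs test block $n$.

**Lemma C.2.** For each $n$, with probability at least $0.48$, test block $n$ contains at least $p/100$ mistakes.

**Proof of Theorem 6.1.** Let $T\ge(d/\epsilon)^C$, $t=\lfloor T/(2p)\rfloor$ and $n_*=\lfloor H_t/(16\gamma^2)\rfloor$. We have $\log\frac{t+1}{t_0+1}\le H_t\le\log T$. So for large $C$,
$$H_t\ge\tfrac12\log T,\qquad2p\,e^{-H_t/1024}\le0.05,\qquad p(n_*+1)\le T/2.$$
By Lemma C.1(c), with probability at least $0.95$ every $i$ satisfies $Q_{i,t}\ge\alpha H_t/4\ge n_*\gamma$. On this event, blocks $0,\dots,n_*$ end by round $pt+p(n_*+1)\le T$.

Let $X\in[0,1]$ be the fraction of these blocks that contain at least $p/100$ mistakes. Lemma C.2 gives $\mathbb EX\ge0.48$. Hence $\mathbb P(X\ge1/4)\ge(0.48-0.25)/0.75>0.3$. With probability at least $1/4$ both events hold, and then
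$$N_\epsilon(T)\ge\frac{p(n_*+1)}{400}\ge\frac{p^2H_t}{400\cdot144\,\epsilon^2}\ge\frac{c\,d^2\log T}{\epsilon^2}.$$

The construction does not depend on $T$. By the reverse Fatou lemma, with probability at least $1/4$ this bound holds for infinitely many $T$. Some value of $\mu^*$ attains at least this conditional probability. ∎

## D Proofs of the Lemmas in Appendices A–C

### D.1 Proof of Lemma A.1

Condition on $\mathcal G_0$, so that $a_j$ is a function of $y_1,\dots,y_{j-1}$. Let $U_j=A_j-I$, $Z_j=\sum_{i\le j}y_ia_i$ and $\lambda=1+4^l$. Under the prior $\phi\sim N(0,I/s)$, the density of $(y_1,\dots,y_j)$ with respect to the standard Gaussian measure is
$$m_s(j)=\mathbb E_{h\sim N(0,I/s)}\,e^{\langle h,Z_j\rangle-\|h\|_{U_j}^2/2}=\det(I+U_j/s)^{-1/2}\exp\Big(\tfrac12\|Z_j\|^2_{(U_j+sI)^{-1}}\Big).$$
The true prior has $s=\lambda$. So $m_1(j)/m_\lambda(j)$ is a nonnegative $(\mathcal G_j)$-martingale with mean one. Moreover, $\det(I+U_j)\le\lambda^d\det(I+U_j/\lambda)$. By Ville's maximal inequality, with probability at least $1-\delta_l/2$, for all $j$,
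$$Z_j^\top\big[A_j^{-1}-(A_j+4^lI)^{-1}\big]Z_j\le d\log\lambda+2\log(2/\delta_l)\lesssim q_l.$$
Put $M=A_j^{-1}+4^{-l}I$. Diagonalizing $A_j$ shows that the matrix in brackets equals $A_j^{-1}M^{-1}A_j^{-1}$. Thus $\|A_j^{-1}Z_j\|_{M^{-1}}\lesssim\sqrt{q_l}$.

Finally,
$$A_j^{-1}\sum_{i\le j}a_i\xi_i=A_j^{-1}Z_j-(I-A_j^{-1})\phi .$$
The last term has $M^{-1}$-norm at most $2^l\|\phi\|$. By Lemma E.3, this is $O(\sqrt{q_l})$ with probability at least $1-\delta_l/2$. ∎

### D.2 Proof of Lemma A.2

We have
$$w_k[\zeta]-\mu^*=-\Sigma_k^{-1}\mu^*+\Sigma_k^{-1}S_k+(I-\Sigma_k^{-1})\zeta.$$
The first term has $(M_k^l)^{-1}$-norm at most $\|\mu^*\|_{\Sigma_k^{-1}}\le1$. The matrix $I-\Sigma_k^{-1}$ is a contraction that commutes with $M_k^l$. So (1) implies $|\langle w_k[\zeta_k^l]-\mu^*,x\rangle|\le\beta_l\|x\|_{M_k^l}$ for all $x$.

Every active estimate is therefore optimistic, and so is their minimum. For any active $l$, it follows that
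$$\Delta_k\le2\beta_l\|x_k\|_{M_k^l}\le2\beta_l\big(\|x_k\|_{\Sigma_k^{-1}}+2^{-l}\big).$$
Since $q_l\le dl/\delta$, we have $\beta_l\le C_0d^2l^{7/2}/\delta$. For large $C_1$, the condition $l\ge C_1\Lambda(\epsilon)$ thus gives $w:=\epsilon/(4\beta_l)\ge2^{-l}$. A mistake then forces $\|x_k\|_{\Sigma_k^{-1}}>w$. By Lemma E.2, this happens at most $4dw^{-2}(1+\log(1+4^l))\lesssim dl\beta_l^2/\epsilon^2$ times. ∎

### D.3 Proof of Lemma B.1

Write $M=M_k^l$, so that $4^{-l}I\preceq M\preceq\frac54I$. Rounding its entries to $h_l\mathbb Z$ changes it by at most $dh_l/2$ in operator norm. Adding $dh_lI$ then gives a matrix $C$ with $M\preceq C\preceq(1+1/d)M$. In particular, $C\in\mathcal N_l$ and $\log\det C\le\log\det M+1$.

The minimizer therefore exists and satisfies $\log\det C_k^l\le\log\det M+2$. The eigenvalues of $M^{-1/2}C_k^lM^{-1/2}$ are all at least one, and their product is at most $e^2$. Hence $C_k^l\preceq e^2M$.

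Call $C$ *feasible* in round $k$ if level $l$ is active and $C\succeq M_k^l$. The feasible set grows with $k$. Divide $\mathcal N_l$ into classes according to $\lfloor\log\det C\rfloor$. There are $J\lesssim dl$ classes. Within a class, list the matrices in the order in which they become feasible, with ties in a fixed order.

The run does not use the priority of a matrix before that matrix is feasible. So the listed priorities, padded with independent uniform variables to length $|\mathcal N_l|$, are i.i.d. uniform. A selected matrix has the smallest priority among the feasible members of its class. It is therefore a record minimum of its list.

The number $K$ of records in a list is a sum of independent Bernoulli$(1/j)$ variables, so
$$\mathbb E\,2^K=\prod_{j\le|\mathcal N_l|}(1+1/j)=|\mathcal N_l|+1.$$
By Markov's inequality and a union bound, with probability at least $1-\delta_l$ every class has at most $\log_2\big(J(|\mathcal N_l|+1)/\delta_l\big)$ records. Since $|\mathcal N_l|\le(1+6/h_l)^{d^2}$ and $l>L\ge\log d$, this number is $O(dq_l)$. Multiplying by $J$ completes the proof. ∎

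### D.4 Proof of Lemma C.1

We use the telescoping bound
$$\sum_{t\ge m}\frac1{\sqrt t\,(t+1)}\le\sum_{t\ge m}\Big(\frac2{\sqrt t}-\frac2{\sqrt{t+1}}\Big)=\frac2{\sqrt m}.\tag{9}$$

(a) For $t\ge t_0$, we have $\bar z_{t+1}-\bar z_t=\alpha s_t/(\sqrt t(t+1))$. By (9), $|\bar z_t|\le2\alpha/\sqrt{t_0}$, and so $|z_t|\le3\alpha/\sqrt{t_0}\le1/2$. The averages $\bar\omega_t$ form a reverse martingale, so Doob's $L^2$ inequality gives $\mathbb E\sup_{t\ge t_0}|\bar\omega_t|\le2/\sqrt{t_0}$. The claim follows from $\gamma\alpha=1/4$.

(b) For any sequence $(h_j)$, the sum $\sum_{j\le t}(z_j-\bar z_t)h_j$ increases by $\frac t{t+1}(z_{t+1}-\bar z_t)(h_{t+1}-\bar h_t)$ from $t$ to $t+1$. Taking $h=\gamma z+\omega$ gives, for $t\ge t_0$,
$$Q_{t+1}-Q_t=\frac{\alpha\sqrt t}{t+1}\Big(|\bar\omega_t|-s_t\omega_{t+1}-\frac1{4\sqrt t}\Big).\tag{10}$$
This increment has $L^4$ norm at most $(2\cdot3^{1/4}+\frac14)\alpha/\sqrt t\le3\alpha/\sqrt t$. The expected supremum is therefore at most $\big(\sum_{t\ge t_0}81\alpha^4/t^2\big)^{1/4}\le4\alpha t_0^{-1/4}$.

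(c) Write $H=H_t$. Summing (10) gives $Q_t=X-Z-\alpha H/4$, where
$$X=\sum_{j=t_0}^{t-1}\frac{\alpha\sqrt j}{j+1}|\bar\omega_j|,\qquad Z=\sum_{j=t_0}^{t-1}\frac{\alpha\sqrt j}{j+1}s_j\omega_{j+1}.$$
The variables $s_j\omega_{j+1}$ are i.i.d. $N(0,1)$. So $Z$ is Gaussian with variance at most $\alpha^2H$, and $\mathbb P(Z>\alpha H/8)\le e^{-H/128}$.

Next, $\mathbb EX=\sqrt{2/\pi}\,\alpha H\ge\frac34\alpha H$. By (9), $|\partial X/\partial\omega_m|\le2\alpha/\sqrt{\max(m,t_0)}$ for $m<t$. So the squared Lipschitz constant of $X$ is at most $4\alpha^2(1+H)\le8\alpha^2H$. Lemma E.3 gives $\mathbb P(X<\mathbb EX-\alpha H/8)\le e^{-H/1024}$.

Outside these two events, $Q_t\ge(\frac34-\frac18-\frac18-\frac14)\alpha H=\alpha H/4$. ∎

### D.5 Proof of Lemma C.2

Consider the start of block $n$. Write $\tau_i=\tau_i(n)$, and let all averages for index $i$ run over its first $\tau_i$ steering rounds. The round number, the matrix $\Sigma$, the $\tau_i$ and the $\bar z_i$ are functions of the array $\omega$ alone.

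*The statistics nearly hide $\sigma$.* Let $O_i=Q_{i,\tau_i}-n\gamma$ be the overshoot. It lies between $0$ and $\sup_t|Q_{i,t+1}-Q_{i,t}|$, and it vanishes when $n=0$. The coordinates of $b$ are
$$\langle b,e_i\rangle=\tfrac12\tau_i\bar\rho_i,\qquad\langle b,f_i\rangle=\tau_i\bar z_i\bar\rho_i+\psi_i,$$
where, by (8),
$$\bar\rho_i=\nu_i+\sigma_i(\gamma\bar z_i+\bar\omega_i),$$
$$\psi_i=-\sigma_iQ_{i,\tau_i}+\sum_{j<n}\langle Y_j,f_i\rangle=-\sigma_iO_i+\sum_{j<n}\langle\xi_j,f_i\rangle .$$
Thus the signal $n\gamma\sigma_i$ from the earlier blocks has cancelled. If $d$ is odd, the remaining coordinate of $b$ is zero.

Condition on $\sigma$, $\omega$ and the seed. The vectors $\bar\rho$, $\psi$ and $Y_n$ are then independent. They are translates of $\nu$, $\sum_{j<n}\xi_j$ and $\xi_n$, respectively. Call the law obtained by deleting the three translations the *reference law*. Under it, $\sigma$ is independent of $(\omega,\text{seed},\bar\rho,\psi,Y_n)$.

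Translating $\nu_i$ by $h$ changes its law by at most $2\sqrt p\,|h|$ in total variation. Translating $N(0,sI)$ with $s\ge1$ by $h$ changes it by at most $\|h\|/2$. By Lemma C.1(a,b), the total variation distance between the true and reference laws of $(\sigma,\omega,\text{seed},\bar\rho,\psi,Y_n)$ is at most
$$6p^{3/2}t_0^{-1/2}+2p\alpha t_0^{-1/4}+\frac{3\epsilon}2\le\frac\epsilon3+\frac\epsilon6+\frac{3\epsilon}2\le0.02.$$

For each possible content of the register at the start of the block, the block's actions $x_1,\dots,x_p$ are functions of $(\omega,\text{seed},\bar\rho,\psi,Y_n)$. It therefore suffices to prove the following under the reference law: with probability at least $1/2$, *every* initial content leads to at least $p/100$ mistakes.

*The case $p<100$.* Here $d<200$, so there is no register. The action $x_1$ is independent of $\sigma$. By symmetry, $\langle x_1,\theta\rangle\le0$ with probability at least $1/2$. Its gap is then at least $3\epsilon$.

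*The case $p\ge100$.* Fix the initial content and let $m=\lfloor p/16\rfloor\ge p/100$. Let $P$ be the projection onto the span of $x_1,\dots,x_m$, which is independent of $\sigma$. Identify $\mathcal F$ with $\mathbb R^p$, and let $g$ be an independent standard Gaussian vector. Using $\cosh u\le e^{u^2/2}$,
$$\mathbb E\,e^{\|P\sigma\|^2/4}=\mathbb E\,e^{\langle\sigma,Pg\rangle/\sqrt2}\le\mathbb E\,e^{\|Pg\|^2/4}=2^{m/2}.$$
The register has at most $p/99$ bits. By Markov's inequality and a union bound, the probability that some initial content gives $\|P\sigma\|^2>p/4$ is at most
$$2^{p/99+p/32}e^{-p/16}\le e^{-0.03p}<1/2.$$
Otherwise $\|P\theta\|\le\|\theta\|/2$. In each of the first $m$ rounds, the chosen action then has mean at most $\|\theta\|/2$. The best available action has mean at least $\|(I-P)\theta\|\ge\frac{\sqrt3}2\|\theta\|$. Each of these rounds has gap at least $\frac{\sqrt3-1}2\cdot3\epsilon>\epsilon$. ∎

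## E Auxiliary Lemmas

**Lemma E.1** (Theorem 1 of [1]). Let $a_j\in\mathbb R^d$ be predictable, and let $\xi_j$ be adapted and conditionally $1$-sub-Gaussian. Put $U_j=\sum_{i\le j}a_ia_i^\top$. For fixed $\lambda>0$, with probability at least $1-\delta$, for all $j$,
$$\Big\|\sum_{i\le j}a_i\xi_i\Big\|^2_{(\lambda I+U_j)^{-1}}\le\log\det(I+U_j/\lambda)+2\log(1/\delta).$$

**Lemma E.2** (a standard count; compare Lemma B.1 of [7]). For $\lambda>0$ and $w\in(0,1]$, the number of rounds with $\|x_k\|_{(\lambda I+V_k)^{-1}}>w$ is at most $4dw^{-2}\big(1+\log(1+1/(\lambda w^2))\big)$.

*Proof.* Take $m$ such rounds, and form the regularized Gram matrix from them alone. Each round multiplies its determinant by at least $1+w^2$. Bounding the determinant by the trace gives $(1+w^2)^m\le(1+m/(\lambda d))^d$. With $y=mw^2/d$, this implies
$$y/2\le\log(1+y)+\log\big(1+1/(\lambda w^2)\big).$$
The claim follows from $\log(1+y)\le1+y/4$. ∎

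**Lemma E.3** (Gaussian concentration). Let $g$ be a standard Gaussian vector and let $f$ be $K$-Lipschitz. Then $\mathbb P(f(g)-\mathbb Ef(g)>s)\le e^{-s^2/(2K^2)}$ for all $s>0$. In particular, in $\mathbb R^d$ we have $\|g\|\le\sqrt d+\sqrt{2\log(1/\delta)}$ with probability at least $1-\delta$.
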